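# The Price of Ideal Wavelet Adaptation for Gaussian Spectral Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

For a stationary Gaussian series, Gao (1996) showed that thresholding the periodized Meyer coefficients of the spectrum comes within a factor $(\log n)^2$ of the ideal keep-or-kill risk, provided the variances of the coefficients are supplied. We ask for the smallest factor, in $L_2$ loss, that an estimate based on the data alone can achieve. Over all square integrable spectral densities, with no bound on size or smoothness, it is of exact order $\log n$. Over the densities with $1\le f\le M$, for fixed $M>1$, we determine it up to a factor $1+o(1)$ as the value of a variational problem. This value exceeds $(2+c)\log n$ for some $c>0$, so the Donoho–Johnstone constant 2 cannot be attained. For $1<M\le\sqrt2$ the optimal factor divided by $\log n$ has no limit: it oscillates periodically in $\log_2\log n$.

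**Key Words and Phrases:** Ideal Risk; Minimax Lower Bound; Oracle Inequality; Periodized Meyer Wavelets; Spectral Density Estimation; Unknown Variances.

## 1 Introduction

Let $X_1,\dots,X_n$, with $n=2^m$, be observations from a centered stationary Gaussian process with covariances $\gamma(l)$. Write $\mathbb T=\mathbb R/\mathbb Z$ and $e(x)=e^{2\pi ix}$, and let $f(x)=\sum_l\gamma(l)e(lx)$ be the spectral density. Let $\psi_\lambda$, $\lambda=(j,k)$, be the periodized Meyer wavelets of Section 2, with centers $x_\lambda$, and put $\alpha_\lambda=\int f\psi_\lambda$. Consider the following procedure.

[1] From $\tilde\gamma(l)=(n-|l|)^{-1}\sum_{t=1}^{n-|l|}X_tX_{t+|l|}$, form Gao's unbiased coefficients
$$y_\lambda=\sum_l\tilde\gamma(l)\widehat{\psi_\lambda}(l),\qquad j<m.\tag{1}$$

[2] Estimate the height of the spectrum near each wavelet by
$$\hat c_\lambda=\sum_l(1-2^{-j}|l|)_+\,\tilde\gamma(l)\cos(2\pi lx_\lambda).\tag{2}$$

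[3] Let $\delta_t(y)=\operatorname{sgn}(y)(|y|-t)_+$. If $2^j\le n/(100\log n)$, put
$$\hat\alpha_\lambda=\delta_{\hat t_\lambda}(y_\lambda),\qquad \hat t_\lambda=18\,(\hat c_\lambda)_+\sqrt{(\log n)/n}.\tag{3}$$
At the other levels put $\hat\alpha_\lambda=0$.

[4] Report $\hat f=\tilde\gamma(0)+\sum\hat\alpha_\lambda\psi_\lambda$.

Let $\sigma_\lambda^2=\operatorname{var}(y_\lambda)$. An oracle who knows $f$, keeps $\tilde\gamma(0)$, and chooses which of the $y_\lambda$ to keep has $L_2$ risk
$$r_n(f)=\operatorname{var}\tilde\gamma(0)+\sum_{j<m}\sum_k(\alpha_\lambda^2\wedge\sigma_\lambda^2)+\sum_{j\ge m}\sum_k\alpha_\lambda^2 .\tag{4}$$

In Gaussian white noise, Donoho and Johnstone (1994) showed that such an oracle can be mimicked within a factor $(2+o(1))\log n$, and no better. Johnstone and Silverman (1997) treated correlated Gaussian noise, and Averkamp and Houdré (2003) treated additive non-Gaussian noise. For spectra, Theorem 3 and Lemma 5 of Gao (1996) give the factor $C(\log n)^2$. The thresholds used there are proportional to $\sigma_\lambda$, which depends on the unknown $f$.

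Later work on spectra has mostly concerned rates over smoothness classes. Neumann (1996) justified thresholds of Gaussian size away from the finest levels, under regularity conditions. Comte (2001) proved risk bounds for model selection with penalties involving $\|f\|_\infty$, with extensions to long memory; see also Bigot et al. (2009). Thresholds proportional to a local average of the periodogram, as in (3), are due to Fryzlewicz, Nason and von Sachs (2008). For probability densities, Bigot (2009) and Reynaud-Bouret et al. (2011) obtained oracle inequalities with estimated variances. To our knowledge, neither a comparison with (4) that is uniform over all spectra nor the optimal constant has been available.

For a class $\mathcal F$ of nonzero spectral densities, we study
$$\mathcal R_n(\mathcal F)=\inf_{\tilde f}\sup_{f\in\mathcal F}\frac{E\|\tilde f-f\|^2}{r_n(f)},$$
where $\|\cdot\|$ is the $L_2$ norm and the infimum is over all estimates based on $X_1,\dots,X_n$.

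**Theorem 1** *There is a constant $C$, depending only on the wavelet, such that for every $n=2^m\ge2$ and every spectral density $f\in L_2(\mathbb T)$, the estimate [1]–[4] satisfies*
$$E\|\hat f-f\|^2\le C\log n\;r_n(f).$$

To describe the optimal constant, let $\psi^*_\lambda$ be the Meyer basis on the line, generated by the even function $\psi$. Put $\kappa(z)=z-1-\log z$. Fix $M>1$. Let $\mathcal G_M$ consist of the nonempty finite sums $g=\sum_{\lambda\in S}g_\lambda\psi_\lambda^*$, with all $g_\lambda\ne0$, such that $\sup(1+g)\le M\inf(1+g)$. Define
$$K(g)=\int_{\mathbb R}\kappa(1+g),\qquad V(g)=\sum_{\lambda\in S}\int_{\mathbb R}(1+g)^2(\psi^*_\lambda)^2,\tag{5}$$
$$\Lambda_M(t)=\sup\left\{\frac{\|g\|^2}{V(g)}:\ g\in\mathcal G_M,\ K(g)\le t\right\},\qquad t>0.\tag{6}$$

**Theorem 2** *Let $M>1$, and let $\mathcal F_M$ be the class of spectral densities with $1\le f\le M$.*

*(i) As $n=2^m\to\infty$,*
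$$\mathcal R_n(\mathcal F_M)=(1+o(1))\,\Lambda_M(\log n).$$

*(ii) The ratio $\Lambda_M(t)/t$ is a continuous function of $\log_2t$ with period one. Its minimum is strictly greater than 2.*

*(iii) If $M\le\sqrt2$, then*
$$\Lambda_M(t)=\sup\left\{\frac{2^ia^2}{\int(1+a\psi)^2\psi^2}:\ i\in\mathbb Z,\ a\in A_M,\ 2^i\!\int\kappa(1+a\psi)\le t\right\},\tag{7}$$
*where $A_M=\{a:\sup(1+a\psi)\le M\inf(1+a\psi)\}$. In this case $\Lambda_M(t)/t$ is not constant, and $\mathcal R_n(\mathcal F_M)/\log n$ does not converge.*

Thus one logarithm can be removed from Gao's factor without knowing the variances, and the second cannot be removed. The white noise constant is out of reach even when $M$ is close to 1.

Theorem 1 rests on the inequality
$$\sum_l(|l|\wedge n)\gamma(l)^2\le Cn\,r_n(f).$$
It says that the oracle already pays for the peaks, troughs and leakage that make the variances hard to estimate.

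The excess over 2 in Theorem 2 arises because $\int\psi^3>0$. A shallow dip shaped like a wavelet lowers the oracle's variance by more, in relative terms, than it raises the information available to the statistician. The critical features span about $\log n$ Fourier frequencies. Wavelet widths are dyadic, which produces the oscillation.

Section 2 fixes the basis and some measures of local oscillation. Section 3 describes an estimate that attains the constant in Theorem 2. The proofs are in Section 4.

## 2 Wavelet Representation of the Spectrum

Throughout, $L=\log n$, and on $\mathbb T$ the symbol $|x|$ means distance to 0. Constants $C$ may depend on the wavelet. In statements about $\mathcal F_M$ they may also depend on $M$ and on the parameter $\varepsilon$ introduced below.

### 2.1 The Meyer Basis

Let $\nu:\mathbb R\to[0,1]$ be continuous, zero on $(-\infty,0]$, and of class $C^2$ on $[0,1]$, with $\nu(x)+\nu(1-x)=1$. This covers the explicit choices $\nu_0,\dots,\nu_4$ and the trigonometric choice in Gao (1996). Put
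$$b(\xi)=\begin{cases}\sin\{\frac\pi2\nu(3|\xi|-1)\},&|\xi|\le2/3,\\ \cos\{\frac\pi2\nu(\frac32|\xi|-1)\},&|\xi|>2/3,\end{cases}\qquad \psi(x)=\int b(\xi)e(\xi x)\,d\xi .$$
With $x_\lambda=2^{-j}(k-\frac12)$, the functions $\psi_\lambda^*(x)=2^{j/2}\psi(2^j(x-x_\lambda))$, $j,k\in\mathbb Z$, form an orthonormal basis of $L_2(\mathbb R)$. Their periodizations
$$\psi_\lambda(x)=2^{-j/2}\sum_lb(2^{-j}l)\,e(l(x-x_\lambda)),\qquad j\ge0,\ 0\le k<2^j,$$
together with the constant 1, form an orthonormal basis of $L_2(\mathbb T)$ (Daubechies, 1992). We use three properties.

[1] Let $\beta$ be continuous, supported in $[-\frac43,\frac43]$, and $C^2$ on each of a bounded number of pieces, with $|\beta|,|\beta'|,|\beta''|\le A$. Two integrations by parts and Poisson summation give
$$\Big|\sum_l\beta(2^{-j}l)e(lx)\Big|\le CA\,2^j(1+2^j|x|)^{-2}.\tag{8}$$
By Abel summation, the same bound with exponent $-1$ holds when $l$ is restricted to any interval.

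[2] Reflection in the origin sends $\psi_{j,k}$ to $\psi_{j,1-k}$. Hence the even part $p_\lambda$ of $\psi_\lambda$ satisfies
$$\tfrac12\le\|p_\lambda\|^2\le1,\qquad |p_\lambda|\le C2^{j/2}d_\lambda^{-2},\qquad\text{where } d_\lambda(x)=1+2^j\min_\pm|x\pm x_\lambda|.\tag{9}$$
We have $\alpha_\lambda=\int fp_\lambda$ and $y_\lambda=\sum_l\hat p_\lambda(l)\tilde\gamma(l)$, where $\hat p_\lambda(l)=2^{-j/2}b(2^{-j}l)\cos(2\pi lx_\lambda)$. This coefficient vanishes unless $2^j/3<|l|<2^{j+2}/3$. For $j<m$, only lags below $2n/3$ occur.

[3] The function $b$ is continuous and nonnegative, and $b(\frac12)=b(1)=2^{-1/2}$. Therefore
$$m_3:=\int\psi^3=\iint b(\xi)b(\eta)b(\xi+\eta)\,d\xi\,d\eta>0 .$$

### 2.2 Measures of Local Oscillation

For $f\in L_2$ define
$$\mathcal E=\sum_l(|l|\wedge n)\gamma(l)^2,\qquad \mathcal S=\sum_\lambda(2^j\wedge n)\alpha_\lambda^2,$$
$$\mu(U)=\int_U\int_{\mathbb T}\{f(x)-f(y)\}^2\,(n^2\wedge|x-y|^{-2})\,dx\,dy .$$
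Then
$$\mu(\mathbb T)\le C\mathcal E\le C'\mathcal S<\infty.\tag{10}$$
The first inequality follows from Parseval's identity and $\int\sin^2(\pi lu)(n^2\wedge u^{-2})\,du\le C(|l|\wedge n)$. The second holds because each lag $l\neq0$ occurs in at most two levels, and these have $2^j\asymp|l|$.

Let $F_q(x)=\sum_l(1-|l|/q)_+e(lx)$ be the Fejér kernel. For $j<m$ put $c_\lambda=E\hat c_\lambda=(f*F_{2^j})(x_\lambda)\ge0$, and
$$w_j(x)=\frac{2^j}{(1+2^j|x|)^{5/2}}+\frac{2^j}{n}\cdot\frac{2^j}{(1+2^j|x|)^{2}},\qquad o_\lambda^2=\int\{f(x)-c_\lambda\}^2w_j(x-x_\lambda)\,dx.$$
We have $\int w_j\asymp1$ and $\sum_kw_j(x-x_\lambda)\le C2^j$. Since $f$ is even,
$$\int(f-c_\lambda)^2\,2^jd_\lambda^{-5/2}\le2o_\lambda^2.\tag{11}$$

## 3 Shrinkage with the Optimal Constant

Fix $M>1$ and $0<\varepsilon<1$, and let $n$ be large. Write $\sigma_\lambda(p)$ for the standard deviation of $y_\lambda$ when the spectral density is $p$.

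Evaluate the periodogram $I(x)=n^{-1}|\sum_tX_te(tx)|^2$ at the points $\omega_s=(s-\frac12)/n$. For $h$ a power of two, divide $\mathbb T$ into dyadic *bins* of length $h/n$. Let $I_h$ be the step function whose value on a bin is the average of the $h$ ordinates in it. Let $\check f_h$ be $I_h$ clipped to $[1,M]$. Choose powers of two
$$h_0\asymp L^{0.8},\qquad h_1\asymp L^{1.05},\qquad h_2\asymp L^{1.3}.$$

The dyadic arcs $D$ of length $h_2/n$ are called *cells*. Let $D^*$ be the union of $D$ and its two neighbors. A cell is *regular* if the closure of $D^*$ contains neither $0$ nor $\frac12$. For $p$ with values in $[1,M]$, define
$$T_D(p)=\min_{1\le c\le M}\ n\int_{D^*}\kappa(p/c).\tag{12}$$

The estimate keeps $\tilde\gamma(0)$ and treats the levels in three groups.

[1] *Coarse levels,* $n2^{-j}>L^{1.1}$. Soft threshold $y_\lambda$ at $\sigma_\lambda(\check f_{h_1})\sqrt{2(1+\varepsilon)L}$.

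[2] *Middle levels,* $L^{0.9}\le n2^{-j}\le L^{1.1}$. Let $D$ be the cell containing $x_\lambda$. If $D$ is regular and $T_D(\check f_{h_0})\le(1+\varepsilon)L$, estimate $\alpha_\lambda$ by zero. Otherwise use $y_\lambda$.

[3] *Fine levels,* $n2^{-j}<L^{0.9}$. Estimate $\alpha_\lambda$ by zero.

Section 4.7 shows that this estimate has risk at most
$$\{\Lambda_M((1+2\varepsilon)L)+o(L)\}\,r_n(f),\quad\text{uniformly on }\mathcal F_M.\tag{13}$$

**Remark 1.** Gao's benchmark contains the term $n^{-1}\sum_{j<m}\sigma_\lambda^2$. By Lemmas 1 and 3 and (24) below, this is at most $Cr_n(f)$. His inequality (29) therefore gives the factor $C(\log n)^2$ relative to (4). That inequality omits the levels $j\ge m$ from both sides. We include them on both sides, as $L_2$ loss does, and the proof of Lemma 3 uses this.

**Remark 2.** For Gao's threshold $\sqrt2\,\sigma_\lambda\log n$, the factor $(\log n)^2$ does occur. If $f=2+\psi_{0,0}$, then $r_n(f)=O(1/n)$, while the one nonzero wavelet coefficient is biased by an amount of order $(\log n)/\sqrt n$.

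**Remark 3.** We do not identify the constant for the whole of $L_2$. We also do not know whether the oscillation persists for every $M>\sqrt2$. The numbers in (3) have not been optimized.

## 4 Technical Details

### 4.1 Quadratic Forms

Realize the processes with all spectral densities $f$ on one probability space, by filtering a single Gaussian white noise with transfer function $\sqrt f$. For a real symmetric matrix $B$, let $Q(f)=X'BX$ be computed from the process with density $f$. We use $y_\lambda(f)$, $\hat c_\lambda(f)$ and $I_h(f)$ in the same sense. Put
$$\hat B(x,y)=\sum_{s,t}B_{st}e(sx-ty),\qquad W(x)=\int|\hat B(x,y)|^2dy=\sum_t\Big|\sum_sB_{st}e(sx)\Big|^2 .$$
The variance of a quadratic form in white noise is twice the squared Hilbert–Schmidt norm of its kernel. Hence
$$\operatorname{var}\{Q(f)-Q(p)\}=2\iint\left\{\sqrt{f(x)f(y)}-\sqrt{p(x)p(y)}\right\}^2|\hat B(x,y)|^2\,dx\,dy.\tag{14}$$
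Taking $p=0$ shows that $\sigma_\lambda(f)$ is increasing in $f$ and homogeneous of degree one. A geometric mean lies between its two arguments, so for a constant $c\ge0$,
$$\operatorname{var}\{Q(f)-cQ(1)\}\le4\int(f-c)^2W.\tag{15}$$

We use two standard facts. First, all finite $L_q$ norms are equivalent on polynomials of degree at most two in Gaussian variables (Janson, 1997, Chapter 5). Second, if $f\le M$ and $Q=Q(f)$, then for $t>0$ (see Bechar, 2009)
$$P\left\{|Q-EQ|>\sqrt{2t\operatorname{var}Q}+2tM\|B\|_{\rm op}\right\}\le2e^{-t}.\tag{16}$$

The matrix of $y_\lambda$ is $B_{st}=\hat p_\lambda(s-t)/(n-|s-t|)$. Thus $\sigma_\lambda^2(1)=2\sum_l\hat p_\lambda(l)^2/(n-|l|)$. Bounding the operator norm by row sums, we get
$$1\le n\sigma_\lambda^2(1)\le6,\qquad \|B\|_{\rm op}\le8\cdot2^{j/2}/n.\tag{17}$$
In particular $1\le n\sigma_\lambda^2\le6M^2$ on $\mathcal F_M$. Summing along the diagonals of $B$ gives
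$$|\hat B(x+u,x)|=\Big|\sum_l\hat p_\lambda(l)\,\chi_u(l)\,e(lx)\Big|,\qquad \chi_u(l)=e(lu/2)\frac{\sin\pi(n-|l|)u}{(n-|l|)\sin\pi u}.\tag{18}$$

**Lemma 1** *For $j<m$ and $f\in L_2$,*
$$\operatorname{var}\{y_\lambda(f)-c_\lambda y_\lambda(1)\}+2^{-j}\operatorname{var}\{\hat c_\lambda(f)-c_\lambda\hat c_\lambda(1)\}\le Co_\lambda^2/n .$$
*For $f,p\in\mathcal F_M$,*
$$n\{\sigma_\lambda(f)-\sigma_\lambda(p)\}^2\le C\int\{f(x)-p(x)\}^2\,w_j(x-x_\lambda)\,dx .$$

**Proof:** Consider the matrix of $y_\lambda$, and apply (8) to $\beta(\xi)=b(\xi)/(1-2^j|\xi|/n)$. For all but $C2^j$ values of $t$, the inner sum in $W$ runs over the whole support of $\hat p_\lambda$. Its square is then at most $C2^jn^{-2}d_\lambda^{-4}$. For the other values of $t$ the square is at most $C2^jn^{-2}d_\lambda^{-2}$. Therefore
$$nW(x)\le C\{w_j(x-x_\lambda)+w_j(x+x_\lambda)\}.$$
The same holds for $2^{-j/2}\hat c_\lambda$, with $(1-|\xi|)_+$ in place of $b$. The first assertion now follows from (15) and evenness. The second follows from (14), because $\sqrt{uv}$ is Lipschitz on $[1,M]^2$. □

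The function $\delta_t(y)$ is 1-Lipschitz in each of $t$ and $y$. It also satisfies
$$|\delta_t(\alpha+z)-\alpha|\le\min(|\alpha|,\,t+|z|)+(|z|-t)_+ .\tag{19}$$
Indeed, the left side is always at most $t+|z|$, it is at most $|\alpha|$ when $|z|\le t$, and it is 1-Lipschitz in $z$.

### 4.2 The Ideal Risk Controls Oscillation

**Lemma 2** $\ \sum_{j<m}\sum_ko_\lambda^2\le C\mu(\mathbb T)$.

**Proof:** Write $w=w_j(\cdot-x_\lambda)$ and $c'=\int fw/\int w$. By (8), $\int F_{2^j}^2/w_j\le C$. The Cauchy–Schwarz inequality gives $(c_\lambda-c')^2\le C\int(f-c')^2w$. Hence
$$o_\lambda^2\le C\iint\{f(x)-f(y)\}^2\,w_j(x-x_\lambda)\,w_j(y-x_\lambda)\,dx\,dy .$$
One of $x,y$ is at distance at least $|x-y|/2$ from $x_\lambda$. So the sum over $k$ of the product of weights is at most $C2^jw_j(x-y)$. Finally, summing geometric series gives $\sum_{j<m}2^jw_j(u)\le C(n^2\wedge|u|^{-2})$. □

**Lemma 3** *For every spectral density $f\in L_2$,*
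$$\mathcal S+\mathcal E+\mu(\mathbb T)+\sum_{j<m}\sum_ko_\lambda^2\le Cn\,r_n(f).$$

**Proof:** By (10) and Lemma 2, it suffices to bound $\mathcal S$. Let $j<m$ and $s_\lambda=\|fp_\lambda\|$. From (9) and (11),
$$c_\lambda\le C(s_\lambda+o_\lambda).\tag{20}$$

Let $A$ be a large number. The set $U=\{d_\lambda\le A\}$ has measure at most $4A2^{-j}$. By Cauchy–Schwarz, (9) and (11),
$$\begin{aligned}2^{j/2}|\alpha_\lambda|&\le2^{j/2}\Big\{\int_Uf|p_\lambda|+\int_{U^c}|f-c_\lambda||p_\lambda|+c_\lambda\int_{U^c}|p_\lambda|\Big\}\\&\le C\{A^{1/2}s_\lambda+A^{-1/4}o_\lambda+A^{-1}c_\lambda\}.\end{aligned}$$
With (20), this gives
$$2^j\alpha_\lambda^2\le CAs_\lambda^2+CA^{-1/2}o_\lambda^2.\tag{21}$$

Next we compare $s_\lambda$ with the exact variance. Let $0<u\le1/(An)$, and let $p_{\lambda,u}(x)$ be the sum on the right of (18). On $0<|l|<n$, regarded as a real interval, $|\chi_u-1|\le C/A$. The derivatives of $\chi_u$ of orders $r=1,2$ are at most $C(An)^{-r}$. Thus (8) gives
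$$|p_{\lambda,u}-p_\lambda|\le CA^{-1}2^{j/2}d_\lambda^{-2}.$$
Put $f_u=f\wedge f(\cdot+u)$, and write
$$fp_\lambda=f_u\,p_{\lambda,u}+(f-f_u)p_\lambda+f_u(p_\lambda-p_{\lambda,u}).$$
By (11) and (20), the last term has norm at most $CA^{-1}(s_\lambda+o_\lambda)$. For large $A$ its $s_\lambda$ part can be absorbed on the left, so that
$$s_\lambda^2\le C\int f(x)f(x+u)|\hat B(x+u,x)|^2dx+C\|\{f(\cdot+u)-f\}p_\lambda\|^2+CA^{-2}o_\lambda^2 .\tag{22}$$

Average (22) over $u$. By (14), the first term becomes at most $CAn\sigma_\lambda^2$. For the second term, we have $\sum_{j<m}\sum_kp_\lambda^2\le Cn$. Also $\sum_{|l|\ge n}\gamma(l)^2\le r_n(f)$, because these lags occur only at levels $j\ge m$. The second term, summed over $\lambda$, is therefore at most
$$Cn\|f(\cdot+u)-f\|^2\le CA^{-2}\mathcal E+Cn\,r_n(f).$$

Substitute in (21), and use (10) and Lemma 2. We obtain
$$2^j\alpha_\lambda^2\le CA^2n\sigma_\lambda^2+\epsilon_\lambda,\qquad \epsilon_\lambda\ge0,\qquad\sum\epsilon_\lambda\le CA^{-1/2}\mathcal S+CAn\,r_n(f).$$
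Since also $2^j\alpha_\lambda^2\le n\alpha_\lambda^2$, we may replace $\sigma_\lambda^2$ here by $\alpha_\lambda^2\wedge\sigma_\lambda^2$. Summing, and adding the levels $j\ge m$, gives
$$\mathcal S\le CA^2n\,r_n(f)+CA^{-1/2}\mathcal S.$$
Choose $A$ so that $CA^{-1/2}\le\frac12$. □

### 4.3 Variances and Periodogram Averages on $\mathcal F_M$

**Lemma 4** *Let $f=f_n\in\mathcal F_M$ and $\lambda=\lambda_n$. Suppose that $n2^{-j}\to\infty$ and $2^j\operatorname{dist}(x_\lambda,\{0,\frac12\})\to\infty$. Suppose also that $f(x_\lambda+2^{-j}u)\to\varphi(u)$ locally in $L_2(\mathbb R)$, where $\varphi$ is uniformly continuous. Then $n\sigma_\lambda^2\to\int\varphi^2\psi^2$.*

**Proof:** By symmetry take $0<x_\lambda<\frac12$. We have $n\sigma_\lambda^2=\iint f(x)f(y)\,d\pi$, where $d\pi=2n|\hat B|^2dx\,dy$ has mass at most 6. By (18) and Parseval's identity,
$$\pi\{|x-y|>R/n\}\le C/R .$$
Both marginals of $\pi$ have density $2nW$. All but $C2^j$ of the inner sums in $W$ are complete, and $n/(n-|l|)=1+O(2^j/n)$ on the support of $\hat p_\lambda$. Hence $\int|nW-p_\lambda^2|\le C2^j/n$.

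Put $f^\circ(x)=\varphi(2^j(|x|-x_\lambda))$. The last bound, (9), boundedness and local convergence give $\int|f-f^\circ|\,nW\to0$. So $f$ may be replaced by $f^\circ$. By uniform continuity and the concentration of $\pi$ near the diagonal, $f^\circ(y)$ may then be replaced by $f^\circ(x)$. Thus $n\sigma_\lambda^2=2\int(f^\circ)^2p_\lambda^2+o(1)$. Each of the two separated bumps of $p_\lambda$ contributes $\frac14\int\varphi^2\psi^2+o(1)$ to this integral. □

**Lemma 5** *Let $f\in\mathcal F_M$, let $h\le n/2$ be a power of two, and put $f_h=EI_h$.*

*(a) Each value of $I_h$ is a quadratic form with $\|B\|_{\rm op}=1/(2h)$ and variance at most $M^2/h$. Moreover $f_h\in\mathcal F_M$.*

*(b) If $U$ is a union of bins, then $n\int_U(f_h-f)^2\le4h\mu(U)$.*

*(c) Let $U$ be an arc of length $h'/n$ made of bins, and let $c$ be the mean of $f$ on $U$. Then*
$$n\int_U(f-c)^2+E\,n\int_U\{I_h(f)-cI_h(1)\}^2\le Ch'\mu(U).$$

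**Proof:** The sine and cosine vectors at $\omega_1,\dots,\omega_{n/2}$ are orthogonal, each with squared norm $n/2$. So $2hB$ is a projection of rank $2h$. Also $EI=f*F_n$. This proves (a). It shows too that, for $f=1$, these $n/2$ ordinates are independent standard exponentials.

For an arc $U$ as in (c), put $\Phi(x)=\sum_{\omega_s\in U}F_n(x-\omega_s)$. Then $\Phi\le n$ everywhere. If $y\in U$ and $|x-y|\ge2h'/n$, then $\Phi(x)\le h'/(n|x-y|^2)$. Consequently
$$\frac n{h'}\int_U\int_{\mathbb T}\{f(x)-f(y)\}^2\Phi(x)\,dx\,dy\le4h'\mu(U).\tag{23}$$
Taking $U$ to be one bin and applying Jensen's inequality gives (b).

A single ordinate $I(\omega)$ has $W(x)\le\frac12\{F_n(x-\omega)+F_n(x+\omega)\}$. By (15) and Jensen's inequality, the mean square difference between this ordinate under $f$ and under the constant density $c$ is at most $5\int(f-c)^2F_n(\cdot-\omega)$. Sum over $\omega\in U$ and use (23) to bound the second term of (c). The first term is bounded directly from the definition of $\mu$, whose kernel is at least $(n/h')^2$ on $U\times U$. □

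### 4.4 Proof of Theorem 1

The discarded levels contribute at most $100L\mathcal S/n$. By Lemma 3 this is at most $CLr_n(f)$.

At a retained level, compare $\hat\alpha_\lambda$ with
$$\alpha_\lambda^\circ=\delta_{t^\circ}(\alpha_\lambda+c_\lambda y_\lambda(1)),\qquad t^\circ=18\,c_\lambda\,(\hat c_\lambda(1))_+\sqrt{L/n}.$$
Both $y_\lambda(f)-\alpha_\lambda-c_\lambda y_\lambda(1)$ and $\hat c_\lambda(f)-c_\lambda\hat c_\lambda(1)$ have mean zero. Lemma 1 and $2^jL/n\le1/100$ therefore give
$$E(\hat\alpha_\lambda-\alpha^\circ_\lambda)^2\le Co_\lambda^2/n .$$

The statistic $\hat c_\lambda(1)$ has mean 1, variance at most $4\cdot2^j/n$, and $\|B\|_{\rm op}\le2\cdot2^j/n$. Use (16) with $t=2L$, together with (17). With probability at least $1-4n^{-2}$,
$$|\hat c_\lambda(1)-1|\le\tfrac12\quad\text{and}\quad|y_\lambda(1)|\le9\sqrt{L/n}.$$
On this event $c_\lambda|y_\lambda(1)|\le t^\circ\le27c_\lambda\sqrt{L/n}$, and (19) gives $|\alpha_\lambda^\circ-\alpha_\lambda|\le|\alpha_\lambda|\wedge2t^\circ$. Off this event, use $|\alpha^\circ_\lambda-\alpha_\lambda|\le c_\lambda|y_\lambda(1)|+t^\circ$ and Cauchy–Schwarz. Altogether,
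$$E(\hat\alpha_\lambda-\alpha_\lambda)^2\le C\left\{\alpha_\lambda^2\wedge\frac{Lc_\lambda^2}n+\frac{Lc_\lambda^2}{n^2}+\frac{o_\lambda^2}n\right\}.$$

Lemma 1 and (17) give $c_\lambda^2\le C(n\sigma_\lambda^2+o_\lambda^2)$. So the first term is at most $CL(\alpha_\lambda^2\wedge\sigma_\lambda^2+o_\lambda^2/n)$.

For the second term, the discrete Parseval identity gives $\sum_kc_\lambda^2\le2^{j+1}\sum_{|l|<2^j}\gamma(l)^2$. Since $\operatorname{var}\tilde\gamma(0)=2n^{-1}\sum_l(1-|l|/n)_+\gamma(l)^2$, it follows that
$$\sum_{j<m}\sum_kc_\lambda^2\le Cn^2\operatorname{var}\tilde\gamma(0).\tag{24}$$
Summing over $\lambda$ and applying Lemma 3 completes the proof. □

### 4.5 Proof of Theorem 2: Properties of $\Lambda_M$

Every $g\in\mathcal G_M$ vanishes at infinity, so $M^{-1}\le1+g\le M$. Hence $\|g\|^2\le CK(g)$ and $V(g)\ge|S|/M^2$, which gives $\Lambda_M(t)\le Ct$.

The dilation $g\mapsto g(\cdot/2)$ is a bijection of $\mathcal G_M$. It doubles $K(g)$ and $\|g\|^2$ and preserves $V(g)$. Thus $\Lambda_M(2t)=2\Lambda_M(t)$.

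For $0<\rho<1$ we have $\rho g\in\mathcal G_M$, with strict inequality in the range condition. Also $K(\rho g)\le\rho K(g)$ by convexity, and $1+\rho g\le\{\rho+(1-\rho)M\}(1+g)$. Therefore
$$\frac{\rho^2}{\{\rho+(1-\rho)M\}^2}\,\Lambda_M(t)\le\Lambda_M(\rho t)\le\Lambda_M(t),\tag{25}$$
and $\Lambda_M$ is continuous.

For a single wavelet, put
$$K_a=\int\kappa(1+a\psi)=\frac{a^2}2-\frac{m_3a^3}3+O(a^4),\qquad V_a=\int(1+a\psi)^2\psi^2=1+2m_3a+O(a^2).$$
Then
$$R(a):=\frac{a^2}{K_aV_a}=2-\frac83m_3a+O(a^2),$$
which exceeds 2 for small negative $a$. Given $t$, choose such an $a\in A_M$ and an integer $i$ with $2^iK_a=t$. Then $\Lambda_M(t)\ge tR(a)>2t$. With continuity and periodicity, this proves (ii).

For (iii) we use
$$(z-1)^2\le2\kappa(z)\,\frac{1+2z}3,\qquad z>0.\tag{26}$$
This holds because $\kappa(z)-3(z-1)^2/(2+4z)$ vanishes at 1 and has derivative $(z-1)^3/\{z(1+2z)^2\}$.

Let $u=g/\|g\|$. Then $u^2\le\sum_S(\psi_\lambda^*)^2$ pointwise, so $\int(1+g)u^2\le\sqrt{V(g)}$. By (26) and Cauchy–Schwarz,
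$$\|g\|^2=\Big(\int gu\Big)^2\le2K(g)\,\frac{1+2\sqrt{V(g)}}3 .$$
If $M\le\sqrt2$ and $|S|\ge2$, then $V(g)\ge1$, and hence $\|g\|^2/V(g)\le2K(g)$. By (ii), such $g$ do not affect the supremum in (6). This proves (7).

The set $A_M$ is a compact interval with 0 in its interior. The function $R$, with $R(0)=2$, is real analytic and nonconstant on a neighborhood of $A_M$. It therefore attains its maximum $R^*>2$ on $A_M$ at finitely many points $a_1,\dots,a_r$, all nonzero. By (7),
$$\Lambda_M(t)/t=\sup\{R(a)\,2^iK_a/t:\ a\in A_M,\ i\in\mathbb Z,\ 2^iK_a\le t\}.$$
This equals $R^*$ exactly when $t=2^iK_{a_s}$ for some $i$ and $s$. Those $t$ form a countable set, so $\Lambda_M(t)/t$ is not constant.

Finally, along $n=2^m$ the sequence $\log_2\log n$ diverges with increments tending to zero. Every tail of it is thus dense modulo one, and the last assertion of (iii) follows from (i). □

### 4.6 Proof of Theorem 2: The Lower Bound

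Let $L_0$ be the power of two with $L_0\le L<2L_0$, and define $J$ by $2^J=n/L_0$. It suffices to treat subsequences along which $L/L_0\to t\in[1,2]$. Along such a subsequence, $\Lambda_M(L)\sim L_0\Lambda_M(t)$.

Fix $0<\varepsilon<1$. By the argument for (25), there is $g\in\mathcal G_M$ with
$$K(g)<t,\qquad \sup(1+g)<M\inf(1+g),\qquad \|g\|^2/V(g)\ge(1-\varepsilon)\Lambda_M(t).$$

**The prior.** For $z\in(L_0^2/n)\mathbb Z\cap[\frac18,\frac38]$, let $G_z$ be the periodization of $g(2^J(x-z))$ plus its reflection in the origin. For large $n$, $G_z$ is a combination of $2|S|$ wavelets with $j<m$, and different $z$ use disjoint sets of wavelets. Let $\Pi_z$ be the projection on the wavelets of $G_z$. We have
$$\|G_z\|^2=\Delta^2:=2L_0\|g\|^2/n .$$
The decay of $g$ shows that $\sum_zG_z^2$ is bounded, uniformly in $n$.

Fix an integer $q$. Split the grid into groups $Z_1,\dots,Z_q$, each of size $n^{1-o(1)}$. Draw $z_i$ uniformly from $Z_i$, independently, and put
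$$f=1+\sum_{i=1}^qG_{z_i}.$$
On the scale $2^{-J}$ the copies move apart. So for large $n$ all these densities lie between $M^{-1}$ and $M$, and one fixed multiple of them lies in $\mathcal F_M$. Rescaling the data leaves the minimax ratio unchanged, so we may ignore that multiple. By Lemma 4, uniformly over the prior,
$$n\,r_n(f)\le2M^2+2qV(g)+o(1).\tag{27}$$

**The likelihood ratio.** Fix $i$, and condition on the other locations. Let $f_0=1+\sum_{i'\ne i}G_{z_{i'}}$. Let $P_0$ and $P_z$, $z\in Z_i$, be the laws of the data under $f_0$ and $f_0+G_z$.

Write $\Gamma(p)$ for the $n\times n$ Toeplitz matrix with symbol $p$. Let $\beta_1,\dots,\beta_n$ be the eigenvalues of
$$A_z=\Gamma(f_0)^{-1/2}\,\Gamma(G_z)\,\Gamma(f_0)^{-1/2}.$$
Then $M^{-2}\le1+\beta_s\le M^2$. Under $P_z$, the variable $\log(dP_z/dP_0)$ has mean $\frac12\sum\kappa(1+\beta_s)$ and variance $\frac12\sum\beta_s^2=O(L)$.

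Put $H=\Gamma(f_0-1)$, and let $\|\cdot\|_F$ be the Frobenius norm. Since $\Gamma(p)^2\le\Gamma(p^2)$,
$$\sum_z\|H\Gamma(G_z)\|_F^2\le\Big\|\sum_zG_z^2\Big\|_\infty\operatorname{tr}H^2=O(L).$$
Hence $\|H\Gamma(G_z)\|_F\le1$ for all but a vanishing fraction of $z\in Z_i$. The matrix $\Gamma(f_0)^{-1/2}$ differs from the identity by a matrix of bounded operator norm times $H$. For these $z$, therefore, $\|A_z-\Gamma(G_z)\|_F\le C$.

The function $\sqrt\kappa$ is Lipschitz on $[M^{-2},M^2]$. The Hoffman–Wielandt inequality now gives
$$\Big\{\sum_s\kappa(1+\beta_s)\Big\}^{1/2}\le\{\operatorname{tr}\kappa(\Gamma(1+G_z))\}^{1/2}+C.$$
The eigenvalues of $\Gamma(p)$ are averages of $p$ against $n$ probability densities whose sum is $n$. By Jensen's inequality,
$$\operatorname{tr}\kappa(\Gamma(1+G_z))\le n\int\kappa(1+G_z)=(2+o(1))L_0K(g).$$
Recall that $K(g)<t$. By Chebyshev's inequality there is $\eta>0$ such that, uniformly over these $z$,
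$$P_z\{dP_z/dP_0>n^{1-\eta}\}\to0.\tag{28}$$

**The Bayes risk.** Given an estimate $\tilde f$, form the list
$$\mathcal L=\{z\in Z_i:\|\Pi_z\tilde f\|>\varepsilon\Delta\},$$
and replace it by the empty list if it has more than $1+\varepsilon^{-2}$ members. If
$$\sum_{z\in Z_i}\|\Pi_z(\tilde f-f)\|^2<(1-\varepsilon)^2\Delta^2,$$
then $z_i\in\mathcal L$. On the other hand, (28) gives
$$\frac1{|Z_i|}\sum_{z\in Z_i}P_z(z\in\mathcal L)\le\frac{n^{1-\eta}}{|Z_i|}\,E_0|\mathcal L|+o(1)=o(1),$$
uniformly in the estimate and the other locations. Adding over $i$, the Bayes risk is at least $\{(1-\varepsilon)^2-o(1)\}q\Delta^2$. Dividing by the bound in (27),
$$\liminf\frac{\mathcal R_n(\mathcal F_M)}{L_0}\ge(1-\varepsilon)^2\frac{\|g\|^2}{V(g)+M^2/q}.$$
Let $q\to\infty$ and then $\varepsilon\to0$. □

### 4.7 Proof of Theorem 2: The Upper Bound

By (25), it suffices to prove (13). Put
$$N=n\,r_n(f)\ge2,\qquad \rho_\lambda=n(\alpha_\lambda^2\wedge\sigma_\lambda^2),\qquad z_\lambda=y_\lambda-\alpha_\lambda,\qquad\Lambda^*=\Lambda_M((1+2\varepsilon)L).$$
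By (ii), $\Lambda^*\ge2(1+2\varepsilon)L$, and by Lemma 3, $\mu(\mathbb T)\le CN$. The *cost* of a set of coefficients means $n$ times its contribution to the risk. All bounds below are uniform on $\mathcal F_M$. By Hölder's inequality and equivalence of moments,
$$P(A)\le2n^{-1-\varepsilon/4}\quad\Longrightarrow\quad nE(z_\lambda^2\mathbf 1_A)\le C/n.\tag{29}$$

**Fine levels.** Their cost is at most $L^{0.9}\mathcal S=o(LN)$.

**Coarse levels.** By (16) and Lemma 5(a), there are numbers $\eta_n\to0$ such that $\|\check f_{h_1}-f_{h_1}\|_\infty\le\eta_n$ outside an event of probability at most $2n^{-4}$. That event costs $o(1)$, because each error is at most $|z_\lambda|+C\sqrt{L/n}$.

Off that event, monotonicity and homogeneity give $|\sigma_\lambda(\check f_{h_1})/\sigma_\lambda(f_{h_1})-1|\le\eta_n$. Put $t_\lambda=\sigma_\lambda\sqrt{2(1+\varepsilon)L}$. By (19), the error in coefficient $\lambda$ is then at most
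$$\min\{|\alpha_\lambda|,(1+\eta_n)t_\lambda+|z_\lambda|\}+\{|z_\lambda|-(1-\eta_n)t_\lambda\}_++C\sqrt L\,|\sigma_\lambda(f_{h_1})-\sigma_\lambda(f)|.$$

The first term costs at most $(2+2\varepsilon+o(1))L\rho_\lambda$.

For the second term, (17) gives $L\|B\|_{\rm op}=o(\sigma_\lambda\sqrt L)$ at these levels. By (16), the term is nonzero with probability at most $2n^{-1-\varepsilon/2}$. Its total cost is $O(1)$ by (29).

By Lemma 1 and Lemma 5(b), the third term has total cost at most
$$CL\cdot nL^{-1.1}\|f_{h_1}-f\|^2\le CL^{-0.1}h_1N=o(LN).$$
Minkowski's inequality bounds the cost of the coarse levels by $\Lambda^*\sum_{\rm coarse}\rho_\lambda+o(LN)$.

**Middle coefficients that are kept.** A cell contains $O(L^{0.4})$ middle coefficients, and there are $O(1)$ irregular cells. These cells cost $O(L^{0.4})$. From now on all cells are regular. Since $\sqrt\kappa$ is Lipschitz,
$$\left|\sqrt{T_D(p)}-\sqrt{T_D(p')}\right|^2\le Cn\int_{D^*}(p-p')^2 .\tag{30}$$

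Let $\bar c$ be the mean of $f$ on $D^*$, and put
$$\zeta_D=n\int_{D^*}\kappa(I_{h_0}(1)),\qquad\xi_D=n\int_{D^*}\{I_{h_0}(f)-\bar cI_{h_0}(1)\}^2 .$$
Clipping is a contraction, and it moves $\bar cI_{h_0}(1)$ towards $\bar c$. So (30) gives $\sqrt{T_D(\check f_{h_0})}\le\sqrt{\zeta_D}+C\sqrt{\xi_D}$. The coefficients of $D$ can thus be kept only if $\zeta_D>(1+\varepsilon/2)L$ or $\xi_D>L/C$.

The variable $\zeta_D$ is a sum of $O(L^{1/2})$ independent terms $h_0\kappa(\bar E)$, where $\bar E$ is a mean of $h_0$ standard exponentials. By Chernoff's bound, each term exceeds $x$ with probability at most $2e^{-x}$. Hence $\log Ee^{\theta\zeta_D}=O(L^{1/2})$ for each fixed $0<\theta<1$. Taking $\theta$ near 1 gives, for large $n$,
$$P\{\zeta_D>(1+\varepsilon/2)L\}\le n^{-1-\varepsilon/4}.$$
By (29), these events cost $O(1)$ in total.

For the other events, Minkowski's inequality and equivalence of moments give $(E\xi_D^2)^{1/2}\le CE\xi_D$. By Cauchy–Schwarz and Lemma 5(c),
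$$nE(z_\lambda^2\mathbf 1\{\xi_D>L/C\})\le CE\xi_D/L\le CL^{0.3}\mu(D^*).$$
Their total cost is $O(L^{0.7}N)$.

**Middle coefficients that are discarded.** Let $b_D=n\sum\alpha_\lambda^2$, summed over the middle indices with $x_\lambda\in D$. Let $c$ attain the minimum in $T_D(f)$, so that $n\int_{D^*}(f-c)^2\le CT_D(f)$. For these indices, (8) gives
$$\sqrt n\int_{\mathbb T\setminus D^*}|\psi_\lambda|\le C(n2^{-j})^{3/2}/h_2.\tag{31}$$
The squares of the right sides add up to at most $CL^{2.2}/h_2\le CL^{0.9}$. Since $\alpha_\lambda=\int(f-c)\psi_\lambda$, Bessel's inequality yields
$$b_D\le CT_D(f)+CL^{0.9}.\tag{32}$$

Call a regular cell *quiet* if $T_D(f)\le(1+2\varepsilon)L$. Suppose that $D$ is not quiet and its coefficients are discarded. Then (30) and (32) give $b_D\le Cn\int_{D^*}(\check f_{h_0}-f)^2$. By Lemma 5(a) and (b), the expected cost of this is at most $C\{L^{0.5}+L^{0.8}\mu(D^*)\}$. By Lemma 5(c), $T_D(f)\le Ch_2\mu(D^*)$, so there are at most $CL^{0.3}N$ such cells. They cost $O(L^{0.8}N)$ in total.

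The next lemma deals with the quiet cells.

**Lemma 6** *Uniformly on $\mathcal F_M$,*
$$\sum_{D\ {\rm quiet}}b_D\le\Lambda^*\sum_{\rm middle}\rho_\lambda+o(LN).$$

**Proof:** Let $U$ be any half-open arc of length $h_2/n$, and let $U^+$ be $U$ extended by $L^{1.2}/n$ at each end. Let $b(U)$ be the sum of $n\alpha_\lambda^2$ over the middle indices whose centers lie in $U$ and in a quiet cell. Let $\rho(U^+)$ be the sum of $\rho_\lambda$ over all middle indices centered in $U^+$.

We claim that for each $\eta>0$, for all large $n$, and for all $f$ and $U$,
$$b(U)\le(\Lambda^*+\eta L)\rho(U^+)+\eta L\mu(U^+).\tag{33}$$
Integrating (33) over the position of $U$ proves the lemma, because $|U^+|/|U|\to1$ and $\eta$ is arbitrary.

Suppose that (33) fails along a sequence of triples $(n,f,U)$. By (32), $b(U)\le CL$. Hence $\rho(U^+)$ and $\mu(U^+)$ are bounded. We pass to subsequences freely. With $L_0$ and $J$ as in Section 4.6, assume $L/L_0\to t$.

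Call a middle index centered in $U^+$ *active* if $\alpha_\lambda^2>\sigma_\lambda^2$. An inactive index has $n\alpha_\lambda^2=\rho_\lambda$. An active index has $\rho_\lambda=n\sigma_\lambda^2\ge1$. We may therefore assume that the number of active indices is constant, and label them. We may also assume that each one either always or never contributes to $b(U)$, and that for all active $\lambda,\lambda'$ the quantities
$$\theta_\lambda=2^{J/2}\alpha_\lambda,\qquad j-J,\qquad 2^J|x_\lambda-x_{\lambda'}|$$
converge in the extended real line. Note that $n\alpha_\lambda^2=L_0\theta_\lambda^2$.

Let $\lambda$ be active and contribute to $b(U)$. If $\theta_\lambda\to0$, then $n\alpha_\lambda^2=o(L)\rho_\lambda$. Otherwise $j-J$ is bounded above, since $|\alpha_\lambda|\le C2^{-j/2}$. Let $D$ be the quiet cell containing $x_\lambda$. Let $c_n$ attain the minimum in $T_D(f)$, and assume $c_n\to c$. There are two cases.

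*Case 1: $j-J\to-\infty$.* Here $2^j\int_{D^*}(f-c_n)^2\le C2^jL/n\to0$. So $f(x_\lambda+2^{-j}u)\to c$ locally in $L_2$. It follows that $\int f\psi_\lambda^2\to c$ and, by Lemma 4, that $\rho_\lambda\to c^2$. By (26) and Cauchy–Schwarz,
$$n\Big\{\int_{D^*}(f-c_n)\psi_\lambda\Big\}^2\le2c_n^2\,T_D(f)\int\frac{1+2f/c_n}3\,\psi_\lambda^2 .$$
Together with (31), this gives
$$n\alpha_\lambda^2\le\{2(1+2\varepsilon)L+o(L)\}\rho_\lambda\le\{\Lambda^*+o(L)\}\rho_\lambda .$$

*Case 2: $j-J$ is eventually constant.* Put $\varphi_n(u)=f(x_\lambda+2^{-J}u)$. Fix a compact interval and $\delta>0$. For large $n$, the bound on $\mu(U^+)$ shows that $\varphi_n$ is within $O(\sqrt\delta)$, in $L_2$ of that interval, of its moving average over length $\delta$. These averages are uniformly bounded and uniformly Lipschitz. So along a subsequence $\varphi_n$ converges locally in $L_2$ to a function $c(1+g)$ with values in $[1,M]$. Since $D$ is quiet, Fatou's lemma gives
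$$\int_{\mathbb R}\kappa(1+g)\le(1+2\varepsilon)t .$$
In particular $g\in L_2(\mathbb R)$.

In the variable $u$, the wavelets of level $J+i$ become the functions $\psi^*_{i,k}(u+2^Jx_\lambda)$, $k\in\mathbb Z$. The shifts $2^Jx_\lambda$ lie in a fixed dyadic lattice. By a diagonal argument, we may assume that they are eventually constant modulo $2^r$ for every $r$. Each level is then eventually a fixed family of functions.

These limiting families form an orthonormal system. It is complete, because the span of the levels $i\ge-r$ contains every $L_2$ function whose Fourier transform vanishes on $[-2^{-r},2^{-r}]$. Each finite part of the system is a common translate of a part of the Meyer basis.

Since $\psi$ is integrable and has mean zero, each coefficient of $cg$ in this system is the limit of the corresponding $\theta_{\lambda'}$. If that limit is nonzero, then $\lambda'$ is eventually active. Thus $g$ is a nonzero finite sum, and a translate of it belongs to $\mathcal G_M$. Let $\mathcal C$ be the corresponding set of active indices. By Lemma 4,
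$$\sum_{\mathcal C}\rho_{\lambda'}\to c^2V(g),\qquad \frac1{L_0}\sum_{\mathcal C}n\alpha_{\lambda'}^2\to c^2\|g\|^2\le\Lambda_M((1+2\varepsilon)t)\,c^2V(g).$$
Hence
$$\sum_{\mathcal C}n\alpha_{\lambda'}^2\le\{\Lambda^*+o(L)\}\sum_{\mathcal C}\rho_{\lambda'}.$$

The set $\mathcal C$ consists exactly of the active $\lambda'=(j',k')$ for which $\theta_{\lambda'}$ has a nonzero limit and both $j'-J$ and $2^J|x_{\lambda'}-x_\lambda|$ stay bounded. So the sets arising from different $\lambda$ are equal or disjoint. They contain none of the indices treated before Case 2.

Adding the bounds for all contributing indices gives $b(U)\le\{\Lambda^*+o(L)\}\rho(U^+)$. This contradicts the failure of (33). □

The costs of the three groups of levels, together with $n\operatorname{var}\tilde\gamma(0)\le N$, add up to at most $\{\Lambda^*+o(L)\}N$. This proves (13) and completes the proof of Theorem 2. □

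## 5 Acknowledgements

The coefficients (1) and the comparison with an oracle having unequal variances come from Gao (1996). The sparse prior in Section 4.6 follows the idea of the lower bound of Donoho and Johnstone (1994). Comparing a periodogram with that of the driving noise is a form of Bartlett's classical decomposition. Keeping or discarding a whole cell is a variant of block thresholding (Hall, Kerkyacharian and Picard, 1998). The grouping of coefficients in Lemma 6 is modeled on wavelet profile decompositions (Jaffard, 1999). Periodic factors caused by dyadic scales also appear, in a different problem, in Donoho and Johnstone (1998).

## References

Averkamp, R. and Houdré, C. (2003). Wavelet thresholding for non-necessarily Gaussian noise: idealism. *Ann. Statist.*, 31:110–151.

Bechar, I. (2009). A Bernstein-type inequality for stochastic processes of quadratic forms of Gaussian variables. arXiv:0909.3595.

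Bigot, J. (2009). On the usefulness of Meyer wavelets for deconvolution and density estimation. arXiv:0902.2165.

Bigot, J., Biscay Lirio, R., Loubes, J.-M., and Muñiz Alvarez, L. (2009). Adaptive estimation of spectral densities via wavelet thresholding and information projection. arXiv:0912.2026.

Comte, F. (2001). Adaptive estimation of the spectrum of a stationary Gaussian sequence. *Bernoulli*, 7:267–298.

Daubechies, I. (1992). *Ten Lectures on Wavelets.* SIAM, Philadelphia.

Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, 81:425–455.

Donoho, D. L. and Johnstone, I. M. (1998). Minimax estimation via wavelet shrinkage. *Ann. Statist.*, 26:879–921.

Fryzlewicz, P., Nason, G. P., and von Sachs, R. (2008). A wavelet-Fisz approach to spectrum estimation. *J. Time Ser. Anal.*, 29:868–880.

Gao, H.-Y. (1996). Spectral density estimation via wavelet shrinkage. Manuscript, MathSoft, Inc., Seattle.

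Hall, P., Kerkyacharian, G., and Picard, D. (1998). Block threshold rules for curve estimation using kernel and wavelet methods. *Ann. Statist.*, 26:922–942.

Jaffard, S. (1999). Analysis of the lack of compactness in the critical Sobolev embeddings. *J. Funct. Anal.*, 161:384–396.

Janson, S. (1997). *Gaussian Hilbert Spaces.* Cambridge University Press.

Johnstone, I. M. and Silverman, B. W. (1997). Wavelet threshold estimators for data with correlated noise. *J. Roy. Statist. Soc. B*, 59:319–351.

Neumann, M. H. (1996). Spectral density estimation via nonlinear wavelet methods for stationary non-Gaussian time series. *J. Time Ser. Anal.*, 17:601–633.

Reynaud-Bouret, P., Rivoirard, V., and Tuleau-Malot, C. (2011). Adaptive density estimation: a curse of support? *J. Statist. Plann. Inference*, 141:115–139.
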